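\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\w}{\bm{w}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\hh}{\bm{h}}
\newcommand{\E}{\bm{E}}
\newcommand{\HH}{\bm{H}}
\newcommand{\J}{\bm{J}}
\newcommand{\I}{\bm{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\DeclareMathOperator{\diag}{diag}
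\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gr}{gr}

\title{The Exact Cost of Reparameterizing\\ Mirror Descent as Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time mirror descent on $d$ weights can always be simulated by gradient descent on a larger set of suitably initialized parameters. We determine the cost of this simulation. For a generic analytic potential, the least number of parameters is exactly $d(d+1)/2$. Moreover, the initialization must satisfy at least $d(d-1)/2$ constraints, however many parameters are used. The lower bounds hold for all smooth reparameterizations, commuting or not, and they persist when gradient descent is replaced by any fixed mirror descent update with an elementary potential. In contrast, $2d$ parameters always suffice if half of them may run gradient ascent. We also settle an open problem of Amid and Warmuth: for the normalized exponentiated gradient update on three or more weights, the condition of their reparameterization theorem has no solution in any dimension.
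\end{abstract}

\section{Introduction}
A mirror descent update \citep{ny,kw} is specified by a convex \emph{potential} $F$ on a domain $\cC\subseteq\RR^d$, whose gradient $f=\nabla F$ is the \emph{link} function. For a loss $L$ and a learning rate $\eta>0$, we compare continuous-time mirror descent (CMD) on the weights $\w$ with continuous-time gradient descent (CGD) on parameters $\uu\in\RR^k$ that encode the weights as $\w=q(\uu)$:
\begin{align}
\dot\w&=-\eta\,\HH_F^{-1}(\w)\,\nabla L(\w)\,, &&\text{(CMD)}\label{eq:cmd}\\
\dot\uu&=-\eta\,\J_q(\uu)^\top\,\nabla L(q(\uu))\,. &&\text{(CGD)}\label{eq:cgd}
\end{align}
Here $\HH_F$ is the Hessian of $F$ and $\J_q$ is the Jacobian of $q$. By the main theorem of \citet[Theorem~2]{aw}, the two updates agree if
\begin{equation}
\J_q(\uu)\,\J_q(\uu)^\top=\HH_F^{-1}(q(\uu))\label{eq:cond}
\end{equation}
for all $\uu$. For instance, $q(\uu)=\frac14\uu\odot\uu$ yields the unnormalized exponentiated gradient update (EGU). That theorem does not say when such a $q$ exists. \citet{li} showed that one always exists if $k$ may be large and $\uu$ is confined to a submanifold. The simulation thus has two costs: the number $k$ of parameters, and the number $c$ of constraints on their initial value.

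\paragraph{Contributions}
We determine both costs for generic potentials and for the normalized exponentiated gradient (EG) update.
\begin{itemize}[leftmargin=4mm]
\item We prove that a reparameterization with $c<d(d-1)/2$, and hence any with $k<d(d+1)/2$, forces $F$ to satisfy a nontrivial polynomial differential equation (Theorem~\ref{thm:main}). Both thresholds are attained locally for every analytic $F$, so they are the exact costs for generic analytic $F$. The bound on $k$ is also exact for almost every polynomial of high enough degree, and for the log-barrier of almost every large system of linear inequalities.
\item The theorem of Amid and Warmuth allows the simulating update to be CMD for a second potential $G$. We show that no fixed elementary $G$ beats these thresholds (Theorem~\ref{thm:G}).
\item Amid and Warmuth asked for a reparameterization of the reduced EG update on more than two weights. We prove that \eqref{eq:cond} has no solution on any open subset of any $\RR^k$ for this update. Its exact cost is one extra parameter and one constraint (Theorem~\ref{thm:eg}).
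\end{itemize}

\paragraph{Previous work}
The closest work is by \citet{li}. They call $q$ \emph{commuting} if the vector fields $\nabla q_i$ commute. They show that, under regularity assumptions, CGD with a commuting $q$ is a CMD, and they obtain the converse from Nash's isometric embedding theorem. Our upper bounds are their construction combined with the embedding theorems of \citet{janet}, \citet{cartan27} and \citet{gromov}. The lower bounds are what is new here. Other extensions of the reparameterization theorem concern regret after discretization \citep{ghai,barakat} and changes of the time scale \citep{vega}.

For arbitrary Riemannian metrics, the embedding dimension $d(d+1)/2$ is known to be optimal by counting: a metric consists of that many functions \citep{gr}. This argument does not apply to our problem, for two reasons. First, a Hessian metric is given by a single function and is far from arbitrary \citep{aa}. Indeed, it always embeds in dimension $2d$ if the ambient inner product is indefinite (Example~\ref{ex:gda}). Second, a non-commuting $q$ need not give an embedding at all, because $\uu$ may depend on the history of $\w$. We know of no earlier lower bound for mirror descent that is superlinear in $d$. In the commuting case, a linear bound follows from the theorem of \citet{cartan19} that hyperbolic space, whose metric is Hessian, needs $2d-1$ dimensions.

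Our proof borrows three standard tools: K\"ahler differentials of differential fields \citep{johnson}, characteristic varieties \citep{htt}, and the symbol of the linearized embedding equations \citep{bgy}.

\paragraph{Some basic notation}
Smooth means $C^\infty$, and submanifolds are smooth, embedded and nonempty. A \emph{potential} is a smooth function with positive definite Hessian on an open convex set. The symbols $\cdot$ and $\odot$ stand for the dot product and the entrywise product, and $[\mu=\nu]$ is $1$ if $\mu=\nu$ and $0$ otherwise. A \emph{differential polynomial} $\Pi$ is a polynomial with rational coefficients in finitely many of the symbols $\partial^\alpha F$, $\alpha\in\NN^d$. Substituting a potential gives a function $\Pi[F]$ on $\cC$.

\section{Continuous-time Updates and Valid Starts}
We allow any smooth map $q:\cU\to\cC$ on a submanifold $\cU\subseteq\RR^k$. The rows of $\J_q$ are the gradients $\nabla q_i$ along $\cU$. So \eqref{eq:cgd} is plain CGD when $\cU$ is open, and projected CGD otherwise.

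A \emph{run} is a continuous curve that solves \eqref{eq:cgd} on finitely many consecutive compact time intervals, each with its own smooth loss. We call $\uu_0\in\cU$ a \emph{valid start} if, on every run from $\uu_0$, the curve $q(\uu(t))$ solves \eqref{eq:cmd} for the same losses. This is the setting of \citet{li}, and the following criterion is implicit in their work.

\begin{proposition}\label{prop:valid}
A start is valid if and only if \eqref{eq:cond} holds at every point visited by a run from it. All such points are then valid starts as well.
\end{proposition}
\begin{proof}
On a run, $\w=q(\uu)$ satisfies $\dot\w=-\eta\,\J_q\J_q^\top\nabla L(\w)$. This gives sufficiency. For necessity, continue the run from the given point with the loss $L(\w)=w_i$. Comparing with \eqref{eq:cmd} gives column $i$ of \eqref{eq:cond}. The last claim follows by concatenating runs.
\end{proof}

Suppose that $q$ has at least one valid start. We say that $q$ \emph{reparameterizes $F$ with $k$ parameters and $c$ constraints}, where $c$ is the least codimension in $\RR^k$ of a submanifold consisting of valid starts. Requiring \eqref{eq:cond} on an open subset of $\RR^k$, as Amid and Warmuth do, is the case $c=0$.

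\begin{example}[EGU and EGU$^\pm$ as GD]
For EGU and $q(\uu)=\frac14\uu\odot\uu$ on the positive orthant, we have $k=d$ and $c=0$. The two-sided map $q(\uu_+,\uu_-)=\frac14(\uu_+\odot\uu_+-\uu_-\odot\uu_-)$ conserves $\uu_+\odot\uu_-$ \citep{woodworth}. For the link $f=\operatorname{arcsinh}$, the valid starts in the positive orthant are those with $\uu_+\odot\uu_-=2\cdot\bm 1$. This map has $k=2d$ and $c=d$.
\end{example}

Every reparameterization yields a solution of a system of partial differential equations in $m=k-c$ variables. In this system and in the proof of Theorem~\ref{thm:main}, the indices range over
\[
1\le i,j\le d\,,\qquad d<b\le m\,,\qquad 1\le\mu,\nu\le m\,,\qquad 1\le a\le k\,.
\]

\begin{proposition}\label{prop:pde}
Let $q$ reparameterize $F$ with $k$ parameters and $c$ constraints, and let $m=k-c$. Then $m\ge d$. After permuting the coordinates of $\RR^k$, there is a smooth map $\uu$ from a nonempty open subset of $\cC\times\RR^{m-d}$ to $\RR^k$ such that the vectors $\partial_\mu\uu$ are everywhere linearly independent and
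\begin{equation}
\hh_i\cdot\hh_j=\partial_i\partial_jF\,,\qquad \partial_\mu u_b=[\mu=b]\,.\label{eq:pde}
\end{equation}
Here $\hh_i$ is the component of $\partial_i\uu$ orthogonal to all the vectors $\partial_b\uu$.
\end{proposition}
\begin{proof}
Let $\cM$ be a submanifold of valid starts of the maximal dimension $m$. The local flows of $\pm\nabla q_i$ are runs, so they preserve validity. If $\nabla q_i$ failed to be tangent to $\cM$ at some point, then flowing a small piece of $\cM$ along it would give a submanifold of valid starts of dimension $m+1$. Hence all $\nabla q_i$ are tangent to $\cM$. They are independent by \eqref{eq:cond}, so $m\ge d$.

The differentials of the coordinates $u_a$ span each cotangent space of $\cM$. So after a permutation, $(q_1,\dots,q_d,u_{d+1},\dots,u_m)$ is a local chart on $\cM$. Let $\uu$ be its inverse. This gives the second equation in \eqref{eq:pde}, and also $\nabla q_j\cdot\partial_\mu\uu=[\mu=j]$. Therefore $(\nabla q_j)_j$ and $(\hh_i)_i$ are dual bases of the space of tangent vectors orthogonal to all $\partial_b\uu$. Dual bases have mutually inverse Gram matrices, so \eqref{eq:cond} gives the first equation.
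\end{proof}

Only the losses $\pm w_i$ are needed to derive \eqref{eq:pde}. Our lower bounds therefore hold even if the simulation is only required to work for linear losses.

\section{The Cost of Reparameterization}
The following theorem is our main result. Part (i) is the known construction with explicit dimensions. Part (ii) shows that it is optimal.

\begin{theorem}\label{thm:main}
Let $d\ge2$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item Let $F$ be an analytic potential and $\w_0\in\cC$. Then $F$ has a reparameterization with $k=d(d+1)/2$ and $c\le d(d-1)/2$ that has a valid start above every $\w$ near $\w_0$. Every potential has a reparameterization with $k=(d+2)(d+3)/2$ that has a valid start above every $\w\in\cC$. Both use plain CGD.
\item For every $k$ there is a nonzero differential polynomial $\Pi_k$, depending only on $d$ and $k$, with the following property. If a potential $F$ has a reparameterization with $k$ parameters and
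\[
c<\frac{d(d-1)}2
\]
constraints, then $\Pi_k[F]$ vanishes on a nonempty open subset of $\cC$. Since $c\le k-d$, this applies to every reparameterization with $k<d(d+1)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Every point of an analytic Riemannian $d$-manifold has a neighborhood that embeds isometrically in $\RR^{d(d+1)/2}$ \citep{janet,cartan27}. Every smooth Riemannian $d$-manifold has a smooth isometric embedding in $\RR^{(d+2)(d+3)/2}$ \citep[Section~3.1.7]{gromov}. Applied to the metric $\HH_F$, either result gives an embedding $\iota$ with $\J_\iota^\top\J_\iota=\HH_F$.

Let $\cU$ be an open tubular neighborhood of the image $\cM$ of $\iota$. Let $q$ be the normal projection onto $\cM$ followed by $\iota^{-1}$. On $\cM$ we have $\J_q=\HH_F^{-1}\J_\iota^\top$. So \eqref{eq:cond} holds on $\cM$ and the $\nabla q_i$ are tangent to it. As $\cM$ is closed in $\cU$, runs that start on $\cM$ stay on it. By Proposition~\ref{prop:valid}, all points of $\cM$ are valid starts.
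\end{proof}

The idea for (ii) is as follows. If $F$ obeys no differential equation, then we can perturb it by a wave of any high frequency $\xi$, and $\uu$ must respond with some amplitude $\x(\xi)\neq\bm 0$. With too few constraints, the linear system for this amplitude is solvable only because it is degenerate. The degeneracy has to survive the perturbation, and this forces $\x(\xi)\cdot\x(\xi)=0$. We carry this out algebraically, so that no estimates are needed. Two lemmas of a standard kind are proved in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of (ii)]
Fix $m$ with $d\le m\le k$ and $k-m<d(d-1)/2$. Call any pair $(F,\uu)$ satisfying the conclusion of Proposition~\ref{prop:pde} a \emph{solution}. We regard $F$ as a function on the domain of $\uu$ with $\partial_bF=0$. It suffices to find a nonzero differential polynomial that vanishes on all solutions, since we can then take the product over $m$. Suppose that there is none.

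\medskip\noindent\emph{Step 1: a generic solution.}

\begin{lemma}\label{lem:field}
Under this supposition there is a field $K\supseteq\QQ$ with commuting derivations $\partial_1,\dots,\partial_m$, generated by an element $F\in K$, the entries of a vector $\uu\in K^k$, and all their derivatives, such that:
\begin{enumerate}[label=(\alph*),leftmargin=8mm,itemsep=0pt]
\item $\z\cdot\z\ne0$ for every nonzero $\z\in K^k$, so that orthogonal projections are defined over $K$;
\item $\partial_bF=0$, and the $\partial^\alpha F$, $\alpha\in\NN^d$, are algebraically independent over $\QQ$;
\item the vectors $\partial_\mu\uu$ are linearly independent over $K$, and \eqref{eq:pde} holds.
\end{enumerate}
\end{lemma}

From now on we work in $K$. Let $K_1$ be the subfield generated by the first derivatives $\partial_\mu u_a$. By the definition of $\hh_i$,
\[
\hh_i=X_i\uu\,,\qquad\text{where}\quad X_i=\sum_\mu X_i^\mu\partial_\mu=\partial_i+\sum_bX_i^b\,\partial_b\quad\text{and}\quad X_i^b\in K_1\,.
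\]
Define $\E_{ij}=X_i\hh_j+X_j\hh_i$. Since the coefficients $X_j^\mu$ with $\mu\le d$ are constant,
\begin{equation}
\E_{ij}=2\sum_{\mu,\nu}X_i^\mu X_j^\nu\,\partial_\mu\partial_\nu\uu+\sum_be_{ijb}\,\partial_b\uu\qquad\text{for some }e_{ijb}\in K\,.\label{eq:E}
\end{equation}
The vector $\partial_b\hh_i-X_i\partial_b\uu$ is a combination of $\partial_{d+1}\uu,\dots,\partial_m\uu$, so it is orthogonal to $\hh_j$. Applying $X_i$ to $\hh_j\cdot\partial_b\uu=0$ thus gives $(X_i\hh_j)\cdot\partial_b\uu=-\hh_j\cdot\partial_b\hh_i$. Symmetrizing in $i,j$ yields
\begin{equation}
\E_{ij}\cdot\partial_b\uu=-\partial_b(\hh_i\cdot\hh_j)=-\partial_b\partial_i\partial_jF=0\,.\label{eq:orth}
\end{equation}

\medskip\noindent\emph{Step 2: linearization.}
Let $\Omega$ be the $K$-vector space of K\"ahler differentials of $K$ over $\QQ$, with universal derivation $\delta:K\to\Omega$. We use two standard facts \citep[see][]{johnson}. First, algebraically independent elements of $K$ have linearly independent differentials. Second, the rule $\partial_\mu(r\,\delta s)=(\partial_\mu r)\,\delta s+r\,\delta(\partial_\mu s)$ makes $\Omega$ a left module over the ring $\cD=K[\partial_1,\dots,\partial_m]$ of linear differential operators. Put
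\begin{equation}
\varphi=\delta F\,,\qquad \vv=\delta\uu\in\Omega^k,\qquad \rho_i=\hh_i\cdot\vv-\tfrac12\,\partial_i\varphi\,.\label{eq:rho}
\end{equation}
Then $\varphi$ and the $v_a$ generate $\Omega$ over $\cD$. By (b), $\partial_b\varphi=0$ and the $\partial^\alpha\varphi$, $\alpha\in\NN^d$, are linearly independent.

We have $\delta\hh_i=X_i\vv+\sum_b(\partial_b\uu)\,\delta X_i^b$. So applying $\delta$ to \eqref{eq:pde} gives
\[
\hh_j\cdot X_i\vv+\hh_i\cdot X_j\vv=\partial_i\partial_j\varphi\,,\qquad \partial_\mu v_b=0\,.
\]
Also $X_i\rho_j=(X_i\hh_j)\cdot\vv+\hh_j\cdot X_i\vv-\frac12\partial_i\partial_j\varphi$. Symmetrizing in $i,j$, the second derivatives of $\varphi$ cancel, and we obtain
\begin{equation}
X_i\rho_j+X_j\rho_i=\E_{ij}\cdot\vv\,.\label{eq:lin}
\end{equation}

\medskip\noindent\emph{Step 3: leading terms.}
Let $\cD_n$ consist of the operators of order at most $n$, with $\cD_n=0$ for $n<0$. Define
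\[
\Omega_n=\cD_n\varphi+\sum_i\cD_n\rho_i+\sum_a\cD_{n-1}v_a\,,\qquad \gr\Omega=\bigoplus_{n\ge0}\Omega_n/\Omega_{n-1}\,.
\]
Then $\gr\Omega$ is a graded module over the polynomial ring $P=K[\xi_1,\dots,\xi_m]$, where $\xi_\mu$ acts as $\partial_\mu$. It is generated by the classes of $\varphi$ and $\rho_i$ in degree $0$ and the classes of $v_a$ in degree $1$. Write $\xi=(\xi_1,\dots,\xi_d)$, and make the field $K(\xi)$ a $P$-module by letting each $\xi_b$ act as zero.

\begin{lemma}\label{lem:symbol}
There is a nonzero $P$-linear map $\sigma:\gr\Omega\to K(\xi)$.
\end{lemma}

Let $\hat\varphi,\hat\rho_i,\hat v_a$ be the images of the generators under $\sigma$. They are not all zero. After multiplying $\sigma$ by a common denominator, they lie in $K[\xi]$. Under $\sigma$, the operator $X_i$ becomes multiplication by $\xi_i$. Reading \eqref{eq:rho} and \eqref{eq:lin} in degree $1$, and $\partial_1v_b=0$ in degree $2$, we get
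\begin{equation}
\hh_i\cdot\hat\vv=\tfrac12\xi_i\hat\varphi\,,\qquad \E_{ij}\cdot\hat\vv=\xi_i\hat\rho_j+\xi_j\hat\rho_i\,,\qquad \hat v_b=0\,.\label{eq:symb}
\end{equation}
Let $\x=\x(\xi)\in K[\xi]^k$ be the component of $\hat\vv$ orthogonal to all $\partial_b\uu$. We claim that $\x\ne\bm0$. Otherwise $\hat\vv$ is a combination of the $\partial_b\uu$. By the second equation of \eqref{eq:pde}, its coefficients are the entries $\hat v_b=0$. So $\hat\vv=\bm0$, and then \eqref{eq:symb} gives $\hat\varphi=0$ and $\hat\rho_i=0$, which is impossible.

By \eqref{eq:orth} and \eqref{eq:symb}, the nonzero vector $\bm\kappa=(\x,\hat\rho_1,\dots,\hat\rho_d,\hat\varphi)$ solves the linear system
\begin{equation}
\partial_b\uu\cdot\x=0\,,\qquad \hh_i\cdot\x-\tfrac12\xi_i\hat\varphi=0\,,\qquad \E_{ij}\cdot\x-\xi_i\hat\rho_j-\xi_j\hat\rho_i=0\quad(i\le j)\,.\label{eq:S}
\end{equation}
Its matrix $\bm S(\xi)$ has $m+d(d+1)/2$ rows and $k+d+1$ columns. Since it has a nonzero kernel, our assumption on $k-m$ gives
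\[
\operatorname{rank}\bm S(\xi)\le k+d<m+d(d+1)/2\,.
\]
Hence $\bm\lambda(\xi)^\top\bm S(\xi)=\bm0$ for some nonzero polynomial vector $\bm\lambda$. Let $\ell_{ij}$, $i\le j$, be its entries for the last group of rows. The first $m$ rows are independent, because the vectors $\partial_b\uu$ and $\hh_i$ are. So the $\ell_{ij}$ are not all zero.

\medskip\noindent\emph{Step 4: varying the degenerate system.}
Replace $\xi$ by new indeterminates $\theta=(\theta_1,\dots,\theta_d)$, and let $\delta$ act on the coefficients of polynomials in $\theta$. Apply $\delta$ to $\bm S(\theta)\bm\kappa(\theta)=\bm0$ and multiply by $\bm\lambda(\theta)^\top$. The term containing $\delta\bm\kappa$ drops out, leaving
\[
\bm\lambda(\theta)^\top\,\delta\bm S(\theta)\,\bm\kappa(\theta)=0\qquad\text{in }\Omega[\theta]\,.
\]
Now reduce the coefficients modulo $\Omega_2$. Since $\delta(\partial_\mu u_a)=\partial_\mu v_a\in\Omega_2$, we have $\delta K_1\subseteq\Omega_2$. So the only entries of $\bm S$ that contribute are those of the vectors $\E_{ij}$. In the differential of \eqref{eq:E}, the terms $(\partial_b\uu)\,\delta e_{ijb}$ are annihilated by the dot product with $\x(\theta)$. What remains is
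\[
\sum_{i\le j}\ell_{ij}(\theta)\sum_{\mu,\nu}X_i^\mu X_j^\nu\;\x(\theta)\cdot\partial_\mu\partial_\nu\vv\;\in\;\Omega_2[\theta]\,.
\]
Take the class of each coefficient in $\Omega_3/\Omega_2$ and apply $\sigma$. This gives
\[
\Big(\sum_{i\le j}\ell_{ij}(\theta)\,\xi_i\xi_j\Big)\,\Big(\x(\theta)\cdot\hat\vv(\xi)\Big)=0\qquad\text{in }K[\theta,\xi]\,.
\]
The first factor is nonzero, so the second vanishes. Setting $\theta=\xi$, we find $\x\cdot\x=\x\cdot\hat\vv=0$. By (a), $\x(\xi)=\bm0$ at every point $\xi\in\QQ^d$. Thus $\x$ is the zero polynomial, contradicting Step~3.
\end{proof}

\begin{corollary}\label{cor:generic}
Let $d\ge2$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item Let $F$ be an analytic potential whose derivatives $\partial^\alpha F(\w_0)$ at some point are algebraically independent over $\QQ$. Then, over all reparameterizations of $F$,
\[
\min k=\frac{d(d+1)}2\qquad\text{and}\qquad\min c=\frac{d(d-1)}2\,.
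\]
\item There is an $N=N(d)\ge2$ such that $\min k=d(d+1)/2$ for almost every polynomial $F$ of any given degree at least $N$, on every domain where $F$ is a potential.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:main}(i). In case (i), every $\Pi_k[F]$ is analytic on the connected set $\cC$ and nonzero at $\w_0$. So it vanishes on no open subset, and Theorem~\ref{thm:main}(ii) gives both lower bounds. For (ii), let $\Pi$ be the product of the $\Pi_k$ with $k<d(d+1)/2$, and let $N\ge2$ bound the order of the derivatives in $\Pi$. Then $\Pi[F](\bm0)$ is a nonzero polynomial in the coefficients of $F$. So for almost every $F$, the polynomial $\Pi[F]$ vanishes on no open set.
\end{proof}

The hypothesis of (i) holds with probability one if we add to $\frac12\|\w\|^2$, on the unit ball, a power series whose coefficients are independent and uniform on sufficiently small intervals. The parameter bound also applies to a familiar family of potentials.

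\begin{example}[Log-barrier as GD]
Let $F(\w)=-\sum_{l=1}^n\log(\beta_l-\z_l\cdot\w)$ with $\z_l\in\RR^d$ and $\beta_l>0$, and let $n\ge D=\binom{N+d}d$. Then $\min k=d(d+1)/2$ for almost all choices of the $(\z_l,\beta_l)$.

To see this, let $\Phi(\z,\beta)\in\RR^D$ list the derivatives at $\bm0$ of one summand, up to order $N$. Its entries are $-\log\beta$ and $(|\alpha|-1)!\,(\z/\beta)^\alpha$. No nontrivial linear combination of these is constant. So the first partial derivatives of $\Phi$, taken over all points, span $\RR^D$. Choosing $D$ independent ones shows that $\sum_l\Phi(\z_l,\beta_l)$ has a surjective differential somewhere, so its image has interior. Hence $\Pi[F](\bm0)$ is a nonzero analytic function of the $(\z_l,\beta_l)$, and it is nonzero almost everywhere. We conclude as in Corollary~\ref{cor:generic}.
\end{example}

The proof of Theorem~\ref{thm:main} ends by using the positivity of the dot product. The next example shows that this is essential. It rests on the known fact that the graph of $f$ carries the metric $\HH_F$ in a space of signature $(d,d)$ \citep[see][]{hitchin}.

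\begin{example}[Any CMD as descent--ascent]\label{ex:gda}
For an arbitrary potential, let
\[
q(\uu_+,\uu_-)=\tfrac12\big(\uu_++\uu_-+f^{-1}(\uu_+-\uu_-)\big)\,.
\]
Let $\w(t)$ solve \eqref{eq:cmd} and set $\uu_\pm=\frac12(\w\pm f(\w))$. Then $q(\uu_+,\uu_-)=\w$, and the two blocks of $\J_q$ at this point are $\frac12(\I\pm\HH_F^{-1})$. Therefore
\[
\dot\uu_+=-\eta\,\nabla_{\uu_+}(L\circ q)\,,\qquad \dot\uu_-=+\eta\,\nabla_{\uu_-}(L\circ q)\,.
\]
Reversing the sign of half of the learning rates thus lowers the number of parameters needed to at most $2d$.
\end{example}

We can also try to simulate $F$ by the (projected) CMD update of another potential $G$ in $k$ variables. This amounts to taking the gradients $\nabla q_i$ with respect to the inner product $\HH_G(\uu)$. Valid starts and constraints are defined as before. Some restriction on $G$ is needed, since $G=F$ always works.

Say that $G$ has \emph{finite type} if, for some $n_G$, any $n_G+1$ of its partial derivatives satisfy a nontrivial polynomial identity over $\QQ$. This holds whenever $G$ is elementary, that is, given by a formula built from real constants, arithmetic operations, $\exp$ and $\log$. Indeed, all derivatives of such a $G$ are rational functions of its finitely many subexpressions. The EGU, Burg, tempered, reduced EG and log-determinant potentials are all of this kind. The next theorem is proved in Appendix~\ref{app:G}.

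\begin{theorem}\label{thm:G}
Let $G$ be a potential of finite type in $k$ variables. Then Theorem~\ref{thm:main}(ii) holds for reparameterizations as CMD with potential $G$, with a differential polynomial that depends only on $d$ and $G$.
\end{theorem}

\section{Normalized EG Updates}
Special potentials can be much cheaper than generic ones. Consider the reduced EG update on $d+1$ weights that sum to one. Its free weights are $\w=(w_1,\dots,w_d)$, and with $w_{d+1}=1-\sum_{i\le d}w_i$ we have
\[
F(\w)=\sum_{i=1}^{d+1}w_i\log w_i\,,\qquad \HH_F^{-1}(\w)=\diag(\w)-\w\w^\top.
\]
\citet[Section~3]{aw} solve \eqref{eq:cond} for $d=1$ by $q(u)=\frac12(1+\sin u)$ and leave $d\ge2$ open. The metric $\HH_F$ is that of a round sphere \citep{akin}, so curvature rules out $k=d$. The sign of the curvature does not rule out $k>d$, because \eqref{eq:cond} says that $q$ is a Riemannian submersion, and such maps can create positive curvature \citep{oneill}. We use instead the Riccati equation for distance functions, a standard tool in this area \citep{gw}.

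\begin{theorem}\label{thm:eg}
Let $d\ge2$ and let $F$ be the reduced EG potential. There is no $k$ for which a $C^2$ map $q$ satisfies \eqref{eq:cond} on a nonempty open subset of $\RR^k$. Over all reparameterizations of $F$, we have $\min c=1$ and $\min k=d+1$.
\end{theorem}
\begin{proof}
Suppose that $q$ is such a map, and put $q_{d+1}=1-\sum_{i\le d}q_i$. Then $\nabla q_i\cdot\nabla q_j=q_i\,[i=j]-q_iq_j$ for all $i,j\le d+1$. So the map $\bm p$ with the $d+1$ entries $p_i(\uu)=\sqrt{q_i(2\uu)}$ satisfies
\begin{equation}
\|\bm p\|^2=1\,,\qquad \J_{\bm p}\J_{\bm p}^\top=\I-\bm p\bm p^\top.\label{eq:sphere}
\end{equation}
These equations are preserved when $\bm p$ is multiplied by a fixed orthogonal matrix. We may therefore assume that $p_1=p_2=1/\sqrt2$ at some point $\uu_0$. Near $\uu_0$, define $A=\arccos p_1$ and $B=\arcsin p_2$. By \eqref{eq:sphere}, $\|\nabla A\|=\|\nabla B\|=1$, and $\nabla A\cdot\nabla B=1$ at $\uu_0$. So both gradients at $\uu_0$ equal the same unit vector $\bm e$.

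Differentiating $\|\nabla A\|^2=1$ gives $\HH_A\nabla A=\bm0$. Hence $\nabla A$ is constant along its own integral curves, that is, $\nabla A(\uu+s\nabla A(\uu))=\nabla A(\uu)$ for $\uu$ near $\uu_0$ and small $s$. Differentiating this in $\uu$ at $\uu_0$ gives
\[
\HH_A(\uu_0+s\bm e)=\HH_A(\uu_0)\,\big(\I+s\,\HH_A(\uu_0)\big)^{-1}.
\]
The same holds for $B$. Along the segment $\uu_0+(t-\pi/4)\,\bm e$, with $t$ near $\pi/4$, we thus have $A=B=t$, and both $\tr\HH_A$ and $\tr\HH_B$ are rational functions of $t$.

On this segment $p_1=\cos t$ and $p_2=\sin t$, so all other $p_i$ vanish. The Laplacian of $\|\bm p\|^2=1$ gives $\sum_ip_i\tr\HH_{p_i}=-\tr(\I-\bm p\bm p^\top)=-d$. Substituting $p_1=\cos A$ and $p_2=\sin B$, we get
\[
\cos t\,\big(-\cos t-\sin t\,\tr\HH_A\big)+\sin t\,\big(-\sin t+\cos t\,\tr\HH_B\big)=-d\,,
\]
or equivalently
\[
(\tr\HH_A-\tr\HH_B)\,\sin 2t=2(d-1)\,.
\]
For $d\ge2$, this makes $\sin2t$ a rational function on an interval, which it is not. This proves the first claim. It follows that $c\ge1$ and $k\ge d+c\ge d+1$. Example~\ref{ex:eg} attains both bounds.
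\end{proof}

\begin{example}[EG as GD with one constraint]\label{ex:eg}
On the positive orthant of $\RR^{d+1}$, let $q_i(\uu)=u_i^2/\|\uu\|^2$. This is the escort map of \citet{mei}, an unprojected form of the spherical reparameterization in \citet{akin} and \citet{aw}. Direct computation gives
\[
\J_q\J_q^\top=\frac4{\|\uu\|^2}\,\big(\diag(\w)-\w\w^\top\big)\,,\qquad \J_q\,\uu=\bm0\,.
\]
So plain CGD conserves $\|\uu\|$, and the valid starts are exactly those with $\|\uu\|=2$.
\end{example}

\section{Conclusion and Future Work}
Simulating a generic mirror descent update by gradient descent takes $d(d-1)/2$ extra parameters and as many constraints on the initialization. Neither non-commuting maps nor other elementary updates reduce this cost. The normalized EG update takes exactly one of each. Several questions remain.
\begin{itemize}[leftmargin=4mm]
\item The exact value $d(d+1)/2$ concerns simulation near the starting point. For a simulation on the whole domain, the worst case lies between $d(d+1)/2$ and $(d+2)(d+3)/2$. The two bounds have the same leading term, but a gap of $2d+3$ is left.
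\item Our proof gives no explicit bound on the order $N(d)$. Does a generic cubic potential already need quadratically many parameters?
\item The exact costs of the matrix entropy and log-determinant potentials are open, as is the cost of approximate simulation.
\end{itemize}

\section*{Broader Impact}
These results delimit which updates can be implemented compactly by backpropagation. They are mathematical in nature, and we foresee no direct societal consequences.

\appendix

\section{Generic Solutions and Leading Terms}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
Let $\cA$ be the polynomial ring over $\QQ$ in the symbols $\partial^\alpha F$ ($\alpha\in\NN^d$) and $\partial^\beta u_a$ ($\beta\in\NN^m$). It carries the evident commuting derivations $\partial_\mu$, with $\partial_b\partial^\alpha F=0$. Let $\cI$ be the ideal of elements that vanish identically on every solution. Solutions are smooth and real-valued. So $\cI$ is radical and closed under each $\partial_\mu$, and for $\z\in\cA^k$ the condition $\z\cdot\z\in\cI$ implies $\z\in\cI^k$. Here $\cI^k$ denotes the set of vectors with entries in $\cI$.

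Let $\Delta\in\cA$ be the Gram determinant of $\partial_1\uu,\dots,\partial_m\uu$. It is nowhere zero on any solution. By our supposition, $\cI$ is therefore disjoint from the multiplicative set
\[
\Sigma=\{\Delta^n\,\Pi:\ n\ge0,\ \Pi\text{ a nonzero differential polynomial}\}\,.
\]
Hence some prime ideal contains $\cI$ and avoids $\Sigma$. Inside it, choose a prime $\fp$ that is minimal over $\cI$. The localization of $\cA/\cI$ at $\fp$ is reduced and has a single prime ideal, so it is a field. Consequently,
\[
r\in\fp\quad\Longleftrightarrow\quad sr\in\cI\ \text{ for some }s\notin\fp\,.
\]
If $sr\in\cI$, then $s^2\partial_\mu r=s\,\partial_\mu(sr)-(\partial_\mu s)\,sr\in\cI$. So $\fp$ is closed under the derivations, and they pass to the fraction field $K$ of $\cA/\fp$.

If $\z\in\cA^k$ and $\z\cdot\z\in\fp$, then $(s\z)\cdot(s\z)\in\cI$ for some $s\notin\fp$. So the entries of $s\z$ lie in $\cI$, and those of $\z$ lie in $\fp$. Clearing denominators gives (a). In particular, independent vectors in $K^k$ have an invertible Gram matrix. Property (b) and the independence of the $\partial_\mu\uu$ follow from $\fp\cap\Sigma=\emptyset$.

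Finally, let $\Delta'$ be the Gram determinant of the vectors $\partial_b\uu$, with $\Delta'=1$ if $m=d$. It is nonzero in $K$. By Cramer's rule, $\Delta'\hh_i$ is given by the same element of $\cA^k$ on all solutions and in $K$. The elements $(\Delta'\hh_i)\cdot(\Delta'\hh_j)-(\Delta')^2\,\partial_i\partial_jF$ and $\partial_\mu u_b-[\mu=b]$ lie in $\cI$. So \eqref{eq:pde} holds in $K$.
\end{proof}

Lemma~\ref{lem:symbol} is an instance of the fact that the characteristic variety of a module contains that of each submodule \citep[Chapter~2]{htt}. We include a direct proof.

\begin{proof}[Proof of Lemma~\ref{lem:symbol}]
Let $\fq\subset P$ be the prime ideal generated by the $\xi_b$. The residue field of $P$ at $\fq$ is $K(\xi)$. If no such $\sigma$ exists, then $\gr\Omega\otimes_PK(\xi)=0$. Since $\gr\Omega$ is finitely generated, Nakayama's lemma shows that its localization at $\fq$ vanishes. So some $\chi\in P\setminus\fq$ annihilates $\gr\Omega$. Passing to a homogeneous component, we may take $\chi$ homogeneous, say of degree $p$. Choose $Q\in\cD_p$ with leading part $\chi$. Then $Q\,\Omega_n\subseteq\Omega_{n+p-1}$ for all $n$, and hence
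\[
Q^r\varphi\in\Omega_{r(p-1)}\qquad\text{for all }r\ge1\,.
\]

Put $W_n=\cD\varphi\cap\Omega_n$. Then $\bigoplus_nW_n/W_{n-1}$ is a graded submodule of $\gr\Omega$. As $P$ is Noetherian, it is generated by the classes of finitely many elements $Q_l\varphi\in W_{n_l}$ with $n_l\ge0$. Induction on $n$, starting from $W_{-1}=0$, gives $W_n=\sum_l\cD_{n-n_l}Q_l\varphi$. So $W_n\subseteq\cD_{n+r_0}\varphi$, where $r_0$ is the largest order of the $Q_l$. For $r>r_0$ we conclude that $Q^r\varphi\in\cD_{rp-1}\varphi$.

On the other hand, the leading part of $Q^r$ is $\chi^r\notin\fq$. Since $\partial_b\varphi=0$, the element $Q^r\varphi$ is a combination of the $\partial^\alpha\varphi$, $\alpha\in\NN^d$, in which some $\alpha$ with $|\alpha|=rp$ has a nonzero coefficient. This contradicts the linear independence of the $\partial^\alpha\varphi$.
\end{proof}

\section{Reparameterizing as Another Mirror Descent Update}\label{app:G}

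\begin{proof}[Proof of Theorem~\ref{thm:G}]
Replace the dot product throughout by $\langle\z,\z'\rangle=\z^\top\HH_G(\uu)\,\z'$. Condition \eqref{eq:cond} becomes $\langle\nabla q_i,\nabla q_j\rangle=(\HH_F^{-1})_{ij}$, and Propositions~\ref{prop:valid} and~\ref{prop:pde} keep their proofs. Permuting the coordinates also permutes the arguments of $G$. We treat each permutation separately and multiply the resulting polynomials. It remains to adapt the four steps of the proof of Theorem~\ref{thm:main}(ii).

\medskip\noindent\emph{Step 1.}
Adjoin to $\cA$ symbols $G_\gamma$, $\gamma\in\NN^k$, that stand for $(\partial^\gamma G)(\uu)$. Their derivatives are $\partial_\mu G_\gamma=\sum_aG_{\gamma+1_a}\,\partial_\mu u_a$, where $1_a$ is the $a$-th unit multi-index. Since $\HH_G$ is positive definite, $\langle\z,\z\rangle\in\cI$ still implies that the entries of $\z$ lie in $\cI$. So the proof of Lemma~\ref{lem:field} applies, with the $G_\gamma$ as additional generators of $K$. By (a), $\HH_G$ is invertible over $K$.

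Include the $G_\gamma$ in $K_1$. Let $C$ be the symmetric trilinear form of third derivatives of $G$, and redefine
\[
\E_{ij}=X_i\hh_j+X_j\hh_i+\HH_G^{-1}\,C(\hh_i,\hh_j,\cdot)\,.
\]
Differentiating $\langle\hh_j,\partial_b\uu\rangle=0$ and $\langle\hh_i,\hh_j\rangle=\partial_i\partial_jF$ gives
\begin{align*}
\langle X_i\hh_j,\partial_b\uu\rangle+\langle\hh_j,\partial_b\hh_i\rangle+C(\hh_i,\hh_j,\partial_b\uu)&=0\,,\\
\langle\hh_i,\partial_b\hh_j\rangle+\langle\hh_j,\partial_b\hh_i\rangle+C(\hh_i,\hh_j,\partial_b\uu)&=0\,.
\end{align*}
Add the first identity to its copy with $i,j$ exchanged, and subtract the second. The result is $\langle\E_{ij},\partial_b\uu\rangle=0$, which is \eqref{eq:orth}.

\medskip\noindent\emph{Step 2.}
Let $T\subseteq\Omega$ be the $K$-span of the elements $\tau_\gamma=\delta G_\gamma-\sum_aG_{\gamma+1_a}v_a$. We compute $\partial_\mu\tau_\gamma=\sum_a(\partial_\mu u_a)\,\tau_{\gamma+1_a}$, so $T$ is a $\cD$-submodule. The polynomial identities among the derivatives of $G$ belong to $\cI$. Hence the $G_\gamma$ generate a subfield of transcendence degree at most $n_G$, and $\dim_KT\le n_G+k$.

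For any nonzero $\omega\in\cD\varphi$, the elements $\partial_1^n\omega$ involve derivatives of $\varphi$ of strictly increasing order, so they are linearly independent. Therefore $T\cap\cD\varphi=0$. Replace $\Omega$ by $\Omega/T$. The $\partial^\alpha\varphi$ remain independent, and now $\delta G_\gamma=\sum_aG_{\gamma+1_a}v_a$. In particular, $\varphi$ and the $v_a$ generate the module. With $\rho_i=\langle\hh_i,\vv\rangle-\frac12\partial_i\varphi$, we obtain
\begin{align*}
\partial_i\partial_j\varphi&=\langle\hh_j,X_i\vv\rangle+\langle\hh_i,X_j\vv\rangle+C(\hh_i,\hh_j,\vv)\,,\\
X_i\rho_j&=\langle X_i\hh_j,\vv\rangle+\langle\hh_j,X_i\vv\rangle+C(\hh_i,\hh_j,\vv)-\tfrac12\partial_i\partial_j\varphi\,.
\end{align*}
Together these give $X_i\rho_j+X_j\rho_i=\langle\E_{ij},\vv\rangle$, which is \eqref{eq:lin}.

\medskip\noindent\emph{Steps 3 and 4.}
Step~3 and Lemma~\ref{lem:symbol} are unchanged. In Step~4 we still have $\delta K_1\subseteq\Omega_2$, because $\delta G_\gamma\in\Omega_1$. The matrix $\HH_G$ and the new term of $\E_{ij}$ have entries in $K_1$, so their differentials vanish modulo $\Omega_2$. The same computation therefore ends with $\langle\x,\x\rangle=0$, and (a) gives the contradiction $\x=\bm0$.
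\end{proof}

\end{document}
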